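# Over-Parameterized Score Matching Converges Globally Exactly for Monotone Noise Weightings

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are trained on a weighted average of score matching losses over noise levels. We determine which weightings make gradient descent globally convergent when the student is an over-parameterized Gaussian mixture.

If the weighting is nondecreasing in the noise level, gradient descent recovers a single Gaussian from every initialization, for any number $n$ of components and in any dimension. For the DDPM weighting this takes polynomial time, also with stochastic gradients, whereas gradient EM can need exponential time. For every other weighting, every ground-truth mixture and all large $n$, gradient descent with small steps fails on an open set of initializations. If the weighting has a valley, as does every finite set of two or more noise levels, the loss has spurious local minima, even for a single Gaussian. For smooth valleys in one dimension, the error at such minima stays bounded below as $n\to\infty$.

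The main tool is a limit theorem. The least loss compatible with one component lying at distance $e^s\sqrt{2\log n}$ from the true means, multiplied by $n$, converges weakly as a function of $s$ to the weighting itself.

## 1 Introduction

A diffusion model learns the scores of noisy versions of the data. Its training loss averages the score error over noise levels, with a weighting chosen by the practitioner (Ho et al., 2020; Kingma and Gao, 2023). When the model contains the ground truth, all weightings have the same global minimizers. They need not be equally easy to optimize.

Zhang et al. (2025) studied this optimization problem for a student with $n$ Gaussian components, a single Gaussian as ground truth, and one fixed noise level. They proved that the outcome depends on the initialization. In some regimes all components reach the true mean, and in others all but one diverge. They asked what happens for the time-averaged loss that is used in practice, and for stochastic gradient methods. Tyurin (2026) later obtained convergence from every initialization by changing the objective to the reverse Fisher divergence. We keep the standard objective and ask:

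*For which weightings of the noise levels is over-parameterized score matching globally convergent?*

We answer this for arbitrary weightings, continuous or discrete. Our contributions are the following.

- **Monotone weightings suffice.** For a single Gaussian, gradient descent converges from every initialization, with a step size that does not depend on $n$, $d$ or the initialization (Theorem 2.1). For the DDPM weighting, the time needed from distance $R$ grows like $R^4$, and this is tight (Proposition 2.2). Stochastic gradient descent on the denoising objective also converges in polynomial time (Theorem 2.3).
- **The weighting appears in the landscape.** For every ground-truth mixture, the cost of one stray component, as a function of the logarithm of its distance, converges after rescaling to the weighting (Theorem 3.1).
- **No other weighting suffices.** Every non-monotone weighting traps gradient descent, whatever the ground truth. Every weighting with a valley has spurious local minima (Theorem 3.2). This gives an exact characterization (Corollary 3.3).
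- **More components do not remove the error.** For smooth valleys in one dimension, there are local minima whose loss and total variation error are bounded below uniformly in $n$ (Theorem 3.4).

### 1.1 Related Works

**Score matching for Gaussian mixtures.** Shah et al. (2023) analyze gradient descent at selected noise levels, from a random start for two components and from a warm start for more. Zhang et al. (2025) exhibit a stationary point with positive loss, obtained by maximizing along a line. They do not find spurious local minima, and in their divergent regime the loss tends to zero. The guarantee of Tyurin (2026) depends only logarithmically on $R$, but its objective averages over the student rather than over the data.

**Weightings of the diffusion loss.** Integrating the score error with constant weight gives the KL divergence (Lyu, 2009; Song et al., 2021). Kingma and Gao (2023) showed by integration by parts that a monotone weighting gives a likelihood bound for noise-augmented data. Identity (2) below is their observation in our setting. We show that their class of weightings is exactly the class for which global convergence holds. Klinger et al. (2026) study how weightings affect what is learned from multimodal data, and when. Luo and Hashemi (2026) relate the integrated loss to EM for mixed linear regression.

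**Gradient EM.** With constant weight, our algorithm is gradient EM. For a single Gaussian, Xu et al. (2024) proved its global convergence with a step size exponentially small in $R^2$, and showed that exponential time can be necessary. Section 2 uses their gradient identity, their potential function and their slow initialization. For several true components with fixed weights, the likelihood itself can have bad local optima (Jin et al., 2016). Zhou et al. (2025) avoid these for separated mixtures by over-parameterizing and training the weights.

### 1.2 Key Challenges

**Components can compensate for each other.** A trap must withstand perturbations of all $n$ components. Other components can move toward a stray one and change the region in which it dominates. We therefore need a lower bound on the loss that holds wherever the other $n-1$ components are.

**The barrier must be sharp.** A weighting can fail to be monotone by an arbitrarily small amount, and it can have atoms. An estimate that loses a constant factor does not detect this. We need the exact leading constant at each single noise level.

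### 1.3 Preliminaries

**Diffusion model background.** Let $\phi$ denote the standard Gaussian density in any dimension. The Ornstein–Uhlenbeck process sends $X_0$ to $X_t=e^{-t}X_0+\sigma_t\xi$, where $\sigma_t^2=1-e^{-2t}$ and $\xi\sim\mathcal N(0,I_d)$. It acts on a mixture of unit-covariance Gaussians by multiplying every mean by $e^{-t}$.

**Our setting.** We use the model of Zhang et al. (2025). At time $t$, the ground truth and the student are
$$q_t=\frac1m\sum_{l=1}^m\phi(\cdot-e^{-t}\mu_l^*),\qquad p_{\boldsymbol\mu,t}=\frac1n\sum_{i=1}^n\phi(\cdot-e^{-t}\mu_i).$$
Here $\boldsymbol\mu=(\mu_1,\dots,\mu_n)\in\mathbb R^{nd}$. Throughout, $n$ is a multiple of $m$, so the student can fit the ground truth exactly.

A *weighting* is a nonzero Borel measure $\Lambda$ on $[0,\infty)$ with $Z:=\int e^{-2t}\Lambda(dt)<\infty$. We extend it by zero to negative times. The loss is
$$\mathcal L_\Lambda(\boldsymbol\mu)=\int\mathcal L_t(\boldsymbol\mu)\,\Lambda(dt),\qquad \mathcal L_t(\boldsymbol\mu)=\mathbb E_{q_t}\|\nabla\log p_{\boldsymbol\mu,t}-\nabla\log q_t\|^2 .$$
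A point mass gives the fixed-time loss. The density $\lambda(t)=1$ is the likelihood weighting. The density $\lambda(t)=1-e^{-2t}$ corresponds to noise prediction with uniformly distributed $t$, and we call it the *DDPM weighting*.

Gradient descent is $\boldsymbol\mu^{(\tau+1)}=\boldsymbol\mu^{(\tau)}-\eta\nabla\mathcal L_\Lambda(\boldsymbol\mu^{(\tau)})$. It *recovers* the ground truth if $p_{\boldsymbol\mu^{(\tau)},0}\to q_0$ in total variation. A *trap* is a nonempty open set that gradient descent maps into itself for all sufficiently small $\eta$.

**Shapes of weightings.** A weighting is *monotone* if it has a nondecreasing density. Call a compact interval $I\subset\mathbb R$ *regular* if it has positive length and its endpoints are not atoms of $\Lambda$. Write $\operatorname{avg}(I)=\Lambda(I)/|I|$.

The weighting has a *valley* if there are disjoint regular intervals $I<J<I'$ with $\operatorname{avg}(J)<\min\{\operatorname{avg}(I),\operatorname{avg}(I')\}$. Every weighting with finite support and at least two atoms has a valley.

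## 2 Warm Up: Global Convergence under Monotone Weightings

In this section $m=1$. We translate so that the true mean is $0$.

### 2.1 Gradient Descent Converges from Every Initialization

**Theorem 2.1.** *Let $\Lambda$ be monotone. For all $n$ and $d$, the origin is the only stationary point of $\mathcal L_\Lambda$. Gradient descent with any $0<\eta<1/Z$ converges to it from every initialization.*

*Suppose also that the density is $C^1$ with $\lambda'(t)\ge\beta e^{\alpha t}$, where $\beta>0$ and $\alpha<2$. If $\eta\le1/(2Z)$, $\|\boldsymbol\mu^{(0)}\|\le R$ and $0<\varepsilon\le1$, then $\|\boldsymbol\mu^{(\tau)}\|^2\le\varepsilon$ for all*
$$\tau\ge C_{\alpha,\beta}\,\frac{n^2\min(n,d)}{\eta}\Big(R^{2-\alpha}+\frac1\varepsilon\Big).$$

The range of step sizes is optimal, since $\mathcal L_\Lambda=Z\|\mu_1\|^2$ when $n=1$. The DDPM weighting has $\alpha=-2$. The resulting power $R^4$ cannot be improved, and it is exponentially smaller than the time needed by gradient EM.

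**Proposition 2.2.** *Let $n\ge3$ and $\eta\le1$. There is an initialization of norm $R$ from which halving $\|\boldsymbol\mu\|^2$ takes at least $R^4/(1024\eta)$ steps under the DDPM weighting, and at least $e^{R^2/32}/(2\eta)$ steps under the likelihood weighting.*

The second bound is a version of one due to Xu et al. (2024). The proofs are in Appendices B.1 and B.2.

**Proof Sketch.** A monotone weighting makes the loss a positive combination of KL divergences at different noise levels. Each of them increases along rays from the origin, and its squared gradient is controlled by its radial derivative. Both properties pass to the combination, so $\|\boldsymbol\mu\|^2$ decreases at every step. The rate comes from the noise levels $t\ge\log\|\boldsymbol\mu\|$, at which all components overlap the data.

### 2.2 Stochastic Gradient Descent Converges in Polynomial Time

Consider DDPM training with noise levels $\Delta,2\Delta,\dots,T$. Each step draws a uniform level $t$, a fresh sample $X_0$ and a fresh noise vector $\xi$. It then takes a gradient step of size $\eta$ on $\|\sigma_t\nabla\log p_{\boldsymbol\mu,t}(X_t)+\xi\|^2$.

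**Theorem 2.3.** *There is an absolute constant $c>0$ with the following property. Let $\|\boldsymbol\mu^{(0)}\|\le R$ with $R\ge1$, let $\varepsilon,\delta\in(0,1)$, and assume*
$$\Delta+e^{-2T}+\eta T\le\frac{c\,\varepsilon^2\delta^8}{n^3d^2R^{12}}.$$
*Then $\|\boldsymbol\mu^{(\tau)}\|^2\le\varepsilon$ with probability at least $1-\delta$, at a deterministic time $\tau=O\big(\frac{Tn^3R^6}{\eta\varepsilon\delta^4}\log\frac{2R}{\varepsilon\delta}\big)$.*

The proof is in Appendix B.3. We have not optimized the exponents. The grid here is chosen after $n$ and $R$. The next section shows that, for gradient descent, no fixed grid works for all of them.

## 3 Failure under Every Other Weighting

Now $m$, $d$ and the true means are arbitrary. Write
$$\operatorname{dist}(\mu)=\min_l\|\mu-\mu_l^*\|,\qquad r_n=\sqrt{2\log n}.$$

### 3.1 The Weighting Is the Potential of a Stray Component

Define the loss profile
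$$V_n(s)=n\cdot\inf\{\mathcal L_\Lambda(\boldsymbol\mu):\operatorname{dist}(\mu_1)=r_ne^s\},\qquad s\in\mathbb R .$$
The other $n-1$ components are unconstrained.

**Theorem 3.1.** *For every weighting, every ground truth and every regular interval $I$,*
$$\lim_{n\to\infty}\int_IV_n(s)\,ds=\Lambda(I).$$

Thus the landscape of a large student contains a rescaled copy of the weighting, with noise level replaced by log-distance. The proof is in Appendices C.1 and C.2.

**Proof Sketch.** At time $t$, the stray component is at distance $r=r_ne^{s-t}$ from the true means. If $r$ is well below $r_n$, its mass $1/n$ is hidden under the tail of the data. If $r$ is well above $r_n$, it dominates only where the data almost never fall. Between these regimes it costs about $\frac rn\phi(r-r_n)$. After multiplication by $n$, this is an approximate point mass at $s=t$.

The main step shows that the other components cannot lower this cost. On lines parallel to the displacement of the stray component, the log-likelihood ratio must lie above a fixed convex profile. A duality argument turns this obstacle into a sharp lower bound on the weighted Dirichlet energy.

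### 3.2 Non-Monotone Weightings Create Traps and Spurious Minima

**Theorem 3.2.** *Fix any ground truth. The following hold for all sufficiently large $n$.*

1. *If $\Lambda$ is not monotone, there is a trap on which $\operatorname{dist}(\mu_1)\ge c_\Lambda\sqrt{\log n}$, where $c_\Lambda>0$. Gradient descent with small steps does not recover the ground truth from any point of it.*
2. *If $\Lambda$ has a valley, there is a bounded trap that contains a local minimum of $\mathcal L_\Lambda$ and on which the loss is bounded away from zero.*

The proof is in Appendix C.3. A trap has positive probability under any random initialization with a positive density. Part 1 covers every weighting with a finite horizon. Part 2 covers every objective built from finitely many, and at least two, noise levels.

Theorems 2.1 and 3.2 together give our main conclusion.

**Corollary 3.3.** *For a weighting $\Lambda$, the following are equivalent.*

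1. *$\Lambda$ is monotone.*
2. *For all $n$, $d$ and $0<\eta<1/Z$, gradient descent recovers a single Gaussian from every initialization.*
3. *For some ground-truth mixture and infinitely many $n$, there are arbitrarily small step sizes with which gradient descent recovers it from almost every initialization.*

### 3.3 Over-Parameterization Does Not Remove the Error

The traps of Theorem 3.2 misplace mass $1/n$. The next result traps a constant fraction of the components.

**Theorem 3.4.** *Let $m=d=1$, and let $\Lambda$ have a $C^1$ density $\lambda$. Suppose that for some $0<\delta<t_*$ and $C_0$,*
$$\lambda'<0\text{ on }(t_*-\delta,t_*),\qquad\lambda'>0\text{ on }(t_*,t_*+\delta),\qquad|\lambda'|\le C_0\lambda\text{ on }[t_*-\delta,\infty).$$
*Then there is $c>0$, independent of $n$, such that for all large $n$ some bounded trap contains a local minimum and satisfies $\mathcal L_\Lambda\ge c$ and $\operatorname{TV}(p_{\boldsymbol\mu,0},q_0)\ge c$ throughout.*

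The hypothesis holds for arbitrarily small smooth perturbations of the likelihood weighting. The proof is in Appendix C.4.

**Proof Sketch.** The barrier for one component is of order $1/n$, far below the total loss, so comparing loss values as in Theorem 3.2 no longer suffices. We confine a fixed fraction of the components to two intervals and minimize the loss under this constraint. The derivative with respect to a component at an endpoint is dominated by a short window of noise levels, on which $\lambda'$ has one sign. That sign pushes the component back into its interval, so the minimizer is interior.

## 4 Conclusion

Monotonicity of the noise weighting is necessary and sufficient for gradient descent to recover a single Gaussian from every initialization and with every number of components. It remains necessary for every ground-truth mixture. Among monotone weightings, the growth at high noise separates polynomial from exponential running time.

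Several questions remain. Our threshold for $n$ is not explicit and may be large for narrow valleys. We show that traps have positive probability, not that common initializations usually enter them. Finally, for non-monotone weightings without a valley, including a single noise level, we show that recovery can fail. We do not decide whether the loss still tends to zero from almost every initialization.

## A Additional Preliminaries

For $x\sim\mathcal N(0,I_d)$ and smooth Lipschitz $g$, we use Stein's identity $\mathbb E[xg]=\mathbb E\nabla g$ and the Gaussian Poincaré inequality $\operatorname{Var}g\le\mathbb E\|\nabla g\|^2$.

The Gaussian characteristic function has no zeros. Hence a mixture determines its mixing measure, and convergence of mixtures in total variation implies weak convergence of their mixing measures. In particular, zero loss forces $\operatorname{dist}(\mu_i)=0$ for all $i$, and recovery forces $\operatorname{dist}(\mu_i^{(\tau)})\to0$.

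For a parameter $\boldsymbol\mu$, set
$$f(x)=\frac1n\sum_ie^{\mu_i^\top x-\|\mu_i\|^2/2},\qquad w_i(x)=\frac{e^{\mu_i^\top x-\|\mu_i\|^2/2}}{nf(x)},\qquad v=\nabla\log f=\sum_iw_i\mu_i .$$
A subscript $t$ means that $\boldsymbol\mu$ is replaced by $e^{-t}\boldsymbol\mu$. The student's score is $v_t(x)-x$.

**Lemma A.1.** *Let $\Omega$ be a connected component of a sublevel set $\{\mathcal L_\Lambda<\ell\}$. If $\min_j\|\mu_j\|$ is bounded on $\Omega$, then $\Omega$ is a trap.*

*Proof.* Suppose $\min_j\|\mu_j\|\le B$. Comparing with the shortest mean gives $w_j\le e^{-\|\mu_j\|^2/4}$ whenever $\|\mu_j\|\ge4(\|x\|+B)$. So $w_j\|\mu_j\|^k\le C_k(1+\|x\|+B)^k$ for all $j,k$.

We have $\nabla_{\mu_i}w_j=w_j(\delta_{ij}-w_i)(x-\mu_i)$. Hence every parameter derivative of $v$ is a finite sum of monomials in $x,\mu_j,w_j$, in which $w_j$ occurs whenever $\mu_j$ does. These derivatives are therefore bounded by polynomials in $\|x\|$, uniformly in $\boldsymbol\mu$.

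Applying this at $e^{-t}\boldsymbol\mu$ gives $\|\nabla^2\mathcal L_t\|\le Ce^{-2t}$ on $\{\min_j\|\mu_j\|\le B\}$. Locally, $\mathcal L_t$ and $\nabla\mathcal L_t$ are also $O(e^{-2t})$. Thus $\mathcal L_\Lambda$ is $C^2$, with Hessian bounded by some $H$ within distance $1$ of $\Omega$.

Since $\mathcal L_\Lambda\ge0$, a unit step against the gradient shows that $\|\nabla\mathcal L_\Lambda\|\le\ell+H/2$ on $\Omega$. For $\eta\le1/(\ell+H)$, a gradient step has length at most $1$, and the loss along it never exceeds its initial value. The step therefore stays in $\Omega$. ∎

**Lemma A.2.** *If $\Lambda$ is not monotone, there are disjoint regular intervals $I<J$ with $\operatorname{avg}(I)>\operatorname{avg}(J)$.*

*Proof.* Suppose there are none. Letting the gap between $I$ and $J$ close shows that $t\mapsto\Lambda((-\infty,t])$ satisfies the three-point convexity inequality at non-atoms. By right-continuity it is convex on $\mathbb R$. Its derivative is then a nondecreasing density of $\Lambda$. ∎

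## B Proofs for Section 2

Unless stated otherwise, expectations are over $x\sim\mathcal N(0,I_d)$. Let $K(\boldsymbol\mu)=-\mathbb E\log f$ be the KL divergence from the ground truth to the student. Let $L(\boldsymbol\mu)=\mathbb E\|v\|^2$, so that $\mathcal L_t(\boldsymbol\mu)=L(e^{-t}\boldsymbol\mu)$. Put $U=\|\boldsymbol\mu\|^2$ and $d_0=\min(n,d)$.

Jensen's inequality gives $0\le K\le U/(2n)$. As in Xu et al. (2024), Stein's identity and $\nabla_xw_i=w_i(\mu_i-v)$ give
$$\nabla_{\mu_i}K=\mathbb E[w_i(\mu_i-x)]=\mathbb E[w_iv],\qquad\langle\boldsymbol\mu,\nabla K\rangle=L.\tag{1}$$
Hence $K(e^{-t}\boldsymbol\mu)=\int_t^\infty\mathcal L_s\,ds$. If the density is written as $\lambda(t)=\nu([0,t])$, Fubini's theorem yields
$$\mathcal L_\Lambda(\boldsymbol\mu)=\int K(e^{-t}\boldsymbol\mu)\,\nu(dt),\qquad\int e^{-2t}\nu(dt)=2Z.\tag{2}$$
For monotone $\Lambda$, the measure $\nu$ is nonnegative. Identity (2) also holds for signed $\nu$ with $\int e^{-2t}d|\nu|<\infty$. It can be differentiated under the integral, because $\|\nabla K\|\le\|\boldsymbol\mu\|$.

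**Lemma B.1.** *We always have $\|\nabla K\|^2\le L$. If $\max_i\|\mu_i\|\le1$, then $L\ge U^2/(30n^2d_0)$.*

*Proof.* By Cauchy–Schwarz, $\|\mathbb E[w_iv]\|^2\le\mathbb E[w_i\|v\|^2]$. Summing over $i$ proves the first claim.

The symmetric matrix $\mathbb E\nabla v=\mathbb E[\sum_iw_i\mu_i\mu_i^\top-vv^\top]$ has rank at most $d_0$. Bessel's inequality and Stein's identity give
$$L\ge\|\mathbb E[vx^\top]\|_F^2=\|\mathbb E\nabla v\|_F^2\ge\frac1{d_0}\Big(\sum_i\mathbb E[w_i]\|\mu_i\|^2-L\Big)^2 .$$
By a change of measure and Jensen's inequality,
$$n\,\mathbb Ew_i=\mathbb E\frac1{f(x+\mu_i)}\ge\Big(\frac1n\sum_je^{\mu_i^\top\mu_j}\Big)^{-1}\ge\frac1e .$$
Since $L\le1$, we obtain $U/(en)\le L+\sqrt{d_0L}\le2\sqrt{d_0L}$. Finally, $4e^2<30$. ∎

### B.1 Proof of Theorem 2.1

By (1) and (2),
$$D(\boldsymbol\mu):=\langle\boldsymbol\mu,\nabla\mathcal L_\Lambda\rangle=\int\mathcal L_t\,\nu(dt).$$
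This function is continuous and positive away from the origin. So the origin is the only stationary point.

Lemma B.1 and Cauchy–Schwarz give $\|\nabla\mathcal L_\Lambda\|^2\le(\int e^{-t}\sqrt{\mathcal L_t}\,d\nu)^2\le2ZD$. Therefore
$$U_\tau-2\eta D(\boldsymbol\mu^{(\tau)})\le U_{\tau+1}\le U_\tau-2\eta(1-\eta Z)D(\boldsymbol\mu^{(\tau)}).\tag{3}$$
For $\eta<1/Z$, the iterates are bounded and $D(\boldsymbol\mu^{(\tau)})\to0$. They therefore converge to $0$.

For the rate, apply Lemma B.1 at the times $t$ with $e^{2t}\ge\max(1,U)$. This gives
$$D\ge\frac{\beta}{30(4-\alpha)n^2d_0}\min(U^2,U^{\alpha/2}).\tag{4}$$
For $\eta\le1/(2Z)$, it follows that $U_{\tau+1}\le U_\tau-\kappa\min(U_\tau^2,U_\tau^{\alpha/2})$, where $\kappa=\eta\beta/(30(4-\alpha)n^2d_0)$. We have $\kappa\le1$, because $2Z\ge\beta/(2-\alpha)$.

For $j\ge0$, the sequence spends $O_\alpha(2^{j(1-\alpha/2)}/\kappa)$ steps in $[2^j,2^{j+1})$. So it falls below $1$ within $O_\alpha(R^{2-\alpha}/\kappa)$ steps. After that, $1/U_{\tau+1}\ge1/U_\tau+\kappa$. ∎

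### B.2 Proof of Proposition 2.2

Start at $(\rho e_1,-\rho e_1,0,\dots,0)$ with $2\rho^2=R^2$. By symmetry, all iterates have this form.

With $g=e^{\rho x_1-\rho^2/2}$, we have $w_1\le g/(1+g)\le\sqrt g/2$. Also $\mathbb E\sqrt g=e^{-\rho^2/8}$. Hence
$$L\le2\rho^2\,\mathbb Ew_1\le\frac U2e^{-U/16}.$$
For the likelihood weighting, $D=L$. For the DDPM weighting, the substitution $y=e^{-2t}$ gives $D\le\int_0^1\frac{Uy}2e^{-Uy/16}dy\le128/U$.

By (3), while $R^2/2\le U\le R^2$, one step decreases $U$ by at most $\eta R^2e^{-R^2/32}$ in the first case and $512\eta/R^2$ in the second. ∎

### B.3 Proof of Theorem 2.3

Let $B^2=4R^2/\delta$ and $\lambda(t)=\sigma_t^2$. Let $G$ be the stochastic gradient at a point with $U\le B^2$. Constants $C$ are absolute.

**One step.** Put $\Theta=2B(B+\|x\|)$. We have $\partial v/\partial\mu_i=w_i[I+(\mu_i-v)(x-\mu_i)^\top]$, so the parameter Jacobian of $v_t$ has norm at most $1+\Theta$. Since $X_t$ is standard Gaussian, $\mathbb E\|G\|^2\le CB^6d^2$.

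The first two $t$-derivatives of the exponents $e^{-t}\mu_i^\top x-e^{-2t}\|\mu_i\|^2/2$ are bounded by $\Theta$. Hence $\|\partial_t^kv_t\|\le CBe^{-t}\Theta^k$ for $k\le2$. It follows that
$$|\partial_t\mathcal L_t|+|\partial_t^2\mathcal L_t|\le CB^6d\,e^{-2t}.$$

We have $\mathbb E[\xi\mid X_t]=-\sigma_t\nabla\log q_t(X_t)$ and $\langle\boldsymbol\mu,\nabla\mathcal L_t\rangle=-\partial_t\mathcal L_t$. Therefore
$$T\,\mathbb E\langle\boldsymbol\mu,G\rangle=-\Delta\sum_{t\in\{\Delta,\dots,T\}}\lambda(t)\,\partial_t\mathcal L_t .$$
This is a Riemann sum for $D=-\int_0^\infty\lambda\,\partial_t\mathcal L_t\,dt$, with error at most $CB^6d(\Delta+e^{-2T})$.

By (4), $D\ge aU^2$ with $a=1/(90n^3B^6)$. Let $\theta=\varepsilon\delta/4$. For small $c$, the hypothesis gives $CB^6d^2(\Delta+e^{-2T}+\eta T)\le a\theta^2$. So on $\{U_\tau\le B^2\}$,
$$\mathbb E[U_{\tau+1}\mid\boldsymbol\mu^{(\tau)}]\le U_\tau-\frac{2\eta a}T(U_\tau^2-\theta^2)\le(1-\rho)U_\tau+\rho\theta,\qquad\rho=\frac{4\eta a\theta}T\le1 .$$

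**Stopping.** Let $\zeta$ be the first time at which $U>B^2$, and take $\tau=\lceil\rho^{-1}\log(R^2/\theta)\rceil$. Then $\mathbb EU_{\tau\wedge\zeta}\le R^2+\tau\rho\theta\le2R^2$, so $\Pr(\zeta\le\tau)\le\delta/2$.

Also $\mathbb E[U_\tau1_{\zeta>\tau}]\le(1-\rho)^\tau R^2+\theta\le2\theta$. By Markov's inequality, $\Pr(U_\tau>\varepsilon,\ \zeta>\tau)\le\delta/2$. ∎

## C Proofs for Section 3

Let $S(\zeta)=1/(1+e^{-\zeta})$. Substituting $S$ as the variable of integration gives
$$\int_{\mathbb R}S'(\zeta)\log(1+e^\zeta)\,d\zeta=1,\qquad\int_{\mathbb R}(1-S(\zeta))^2e^\zeta\,d\zeta=1.\tag{5}$$

### C.1 A Sharp Barrier at One Noise Level

**Lemma C.1.** *Fix $m,A,B$. Let $q$ and $p$ be uniform mixtures of $m$ and $n$ unit-covariance Gaussians, where the means of $q$ have diameter at most $B$. Suppose that a mean $\mu_1$ of $p$ is at distance $r$ from the set of means of $q$, with $|r-r_n|\le A$. Then*
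$$\mathbb E_q\|\nabla\log(p/q)\|^2\ge(1-o(1))\,\frac rn\,\phi(r-r_n)$$
*as $n\to\infty$, uniformly in the dimension and in all the means.*

*Proof.* Let $u=\log(p/q)$ and $\mathcal E=\mathbb E_q\|\nabla u\|^2$. We may assume $\mathcal E\le r/n$.

Choose coordinates so that the mean of $q$ nearest to $\mu_1$ is $0$ and $\mu_1=re_1$. The means $\theta_l$ of $q$ then satisfy $\|\theta_l\|\le B$. Since $\|re_1-\theta_l\|\ge r$, they also satisfy $e_1^\top\theta_l\le B^2/(2r)$. Write
$$q=\phi Q,\qquad Q(x)=\frac1m\sum_le^{\theta_l^\top x-\|\theta_l\|^2/2}\ge\frac1m,\qquad h(x)=\frac{\phi(x-re_1)}{nq(x)} .$$
Fix a large $M$. Constants and $o(1)$ terms below depend only on $m,A,B,M$.

**Step 1: most lines are good.** Let $\gamma$ be the standard Gaussian measure. Since $q\ge\phi/m$, the Poincaré inequality gives $\operatorname{Var}_\gamma u\le m\mathcal E=o(1)$. So $u-\mathbb E_\gamma u\to0$ in $\gamma$-probability. The same holds in $q$-probability by Cauchy–Schwarz, because $\mathbb E_\gamma Q^2\le e^{B^2}$. Since $\mathbb E_qe^u=1$, this forces $\mathbb E_\gamma u\le o(1)$. Hence $\gamma(u>1/M)=o(1)$.

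Write $x=(y,x')$ with $y\in\mathbb R$. Call $x'$ *good* if
$$\max_l|\theta_l^\top(0,x')|\le M\qquad\text{and}\qquad\min_{0\le y\le1}u(y,x')\le1/M .$$
By Chebyshev's inequality and the preceding bound, the good set has Gaussian measure at least $1-mB^2/M^2-o(1)$.

Fix a good $x'$, and regard $u,q,Q,h$ as functions of $y$. On $[0,2r]$ we have $1/m\le Q\le e^{M+B^2}$. Everywhere, $|(\log Q)'|\le B$ and $(\log Q)''\le B^2$. Also
$$\log h=ry-\frac{r^2+r_n^2}2-\log Q .$$
So $h$ is increasing, and it equals $1$ at a point $z=r_n+O(1/r)$. At this point,
$$q(z)=\frac1n\phi(z-r)\phi(x')=(1+o(1))\frac1n\phi(r-r_n)\phi(x').\tag{6}$$
Moreover,
$$h(z+\zeta/r)\to e^\zeta,\qquad\frac{q(z)}{q(z+\zeta/r)}\to e^\zeta,\qquad\frac{q(z)}{q(y)}\le Ce^{-r(z-y)/3}\ \ (0\le y\le z),\tag{7}$$
where the limits are locally uniform in $\zeta$.

Let $\ell=\int u'(y)^2q(y)\,dy$ and $I_M=\int_{-M}^MS'(\zeta)\log(1+e^{\zeta-1/M})\,d\zeta\le1$. We claim that
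$$\ell\ge(I_M^2-o(1))\,rq(z).\tag{8}$$
In proving this we may assume $\ell\le rq(z)$.

**Step 2: an obstacle for $u$.** Let $y_0=z-r^{-1/2}$. By Cauchy–Schwarz and (7), the squared oscillation of $u$ on $[0,y_0]$ is at most
$$\ell\int_0^{y_0}\frac{dy}{q(y)}\le Ce^{-\sqrt r/3}=o(1).$$
In particular $u(0)\le1/M+o(1)$. Put $c_0=\min(1,e^{-u(0)})$, so that $c_0\ge e^{-1/M}-o(1)$. Define $G$ by
$$e^{u-u(0)}=G+c_0h .$$
Since $c_0\le e^{-u(0)}$, the function $Gq$ is a nonzero, nonnegative combination of translates of $\phi$. Hence $\log(GQ)$ is convex, and $(\log G)''\ge-B^2$.

On $[0,y_0]$ we have $h=o(1)$, so $\log G=o(1)$ there. The mean value theorem on $[y_0-1,y_0]$ then gives $(\log G)'(y_0)\ge-B^2-o(1)$. The interval $[y_0,z+M/r]$ has length $o(1)$, so $\log G\ge-o(1)$ on it. By (7),
$$u(z+\zeta/r)-u(0)\ge\log(1+e^{\zeta-1/M})-o(1)\qquad(|\zeta|\le M).\tag{9}$$

**Step 3: duality.** Define
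$$\psi(y)=\int_{-M}^MS'(\zeta)\,1\{0\le y\le z+\zeta/r\}\,d\zeta .$$
By Fubini's theorem and (9), $\int u'\psi\,dy\ge I_M-o(1)$.

The function $\psi$ is supported in $[0,z+M/r]$ and satisfies $\psi(z+\zeta/r)\le1-S(\zeta)$. So (7), dominated convergence and (5) give
$$rq(z)\int\frac{\psi^2}q\,dy\le\int_{-rz}^M(1-S(\zeta))^2\frac{q(z)}{q(z+\zeta/r)}\,d\zeta\le1+o(1).$$
Now $(\int u'\psi)^2\le\ell\int\psi^2/q$ proves (8).

Finally, integrate (8) over the good $x'$ and use (6):
$$\mathcal E\ge\big(I_M^2(1-mB^2/M^2)-o(1)\big)\frac rn\phi(r-r_n).$$
By (5), $I_M\to1$ as $M\to\infty$. ∎

### C.2 Proof of Theorem 3.1

Let $B$ be the diameter of the true means, and write $r=r_ne^{s-t}$. For fixed $t$ we have $ds=dr/r$. The function $V_n$ is measurable, since each set $\{V_n<c\}$ is a continuous image of an open subset of $\mathbb R^{nd}$ and hence $\sigma$-compact.

**Lower bound.** Fix $A$. Lemma C.1 applies uniformly in $t\ge0$ and gives
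$$V_n(s)\ge(1-o(1))\int r\,\phi(r-r_n)\,1\{|r-r_n|\le A\}\,\Lambda(dt).$$
For $t$ in the interior of $I$ and large $n$, the integral of this integrand over $s\in I$ equals $\int_{-A}^A\phi$. Apply Fatou's lemma and let $A\to\infty$. This gives $\liminf\int_IV_n\ge\Lambda(I)$.

**Upper bound.** Translate a true mean with the largest first coordinate to $0$. Start from an exact fit, and move one component from $0$ to $\mu_1=r_ne^se_1$. Call the result $\boldsymbol\mu(s)$. It has $\operatorname{dist}(\mu_1)=r_ne^s$, so it suffices to prove
$$\limsup_{n\to\infty}\int_In\mathcal L_\Lambda(\boldsymbol\mu(s))\,ds\le\Lambda(I).\tag{10}$$

Define $Q$ and $h$ at time $t$ as in Lemma C.1. Then $p_{\boldsymbol\mu(s),t}/q_t=g+h$, where $g=1-1/(nQ)$. Uniformly in $s\in I$ and $t\ge0$,
$$g=1-O(1/n),\qquad\|\nabla\log g\|=O(e^{-t}/n),\qquad\|\nabla\log h\|\le r+Be^{-t}=(1+o(1))r .$$
Consequently,
$$\|\nabla\log(g+h)\|\le(1+o(1))\,r\,\frac h{1+h}+O(e^{-t}/n).$$
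Square this using $(a+b)^2\le(1+n^{-1/2})a^2+(1+n^{1/2})b^2$, and use $nq_th=\phi(\cdot-re_1)$. We obtain
$$n\mathcal L_t(\boldsymbol\mu(s))\le(1+o(1))\,r^2\,\mathbb E\,S'(H)+O(n^{-1/2}e^{-2t}),\tag{11}$$
where $\xi\sim\mathcal N(0,I_d)$ and
$$H=\log h(re_1+\xi)=\frac{r^2}2+r\xi_1-\log n-\log Q(re_1+\xi).$$
Fix $T\ge1+\max(0,\max I)$.

*Times $t>T$.* Here $r\le r_n/e$, so $\mathbb ES'(H)\le\mathbb Ee^H\le me^{r^2}/n\le mn^{-2/3}$. Since $r^2=O(e^{-2t}\log n)$, the right side of (11) is $O(n^{-1/2}e^{-2t})$. These times contribute $o(1)$ to (10).

*Times $t\le T$.* Here $r$ lies between two constant multiples of $r_n$. All true means have nonpositive first coordinate, so $\partial_rH\ge r+\xi_1$. If $\xi_1\ge-\sqrt{r_n}$, then
$$\int_Ir^2S'(H)\,ds=\int rS'(H)\,dr\le(1+o(1))\int S'(H)\,\partial_rH\,dr\le1+o(1).$$
The complementary event has probability at most $e^{-r_n/2}$, and on it the integral is $O(r_n^2)$. Hence, uniformly in $t\le T$,
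$$\int_In\mathcal L_t(\boldsymbol\mu(s))\,ds\le1+o(1).\tag{12}$$

If $t\notin I$, apply (12) to a larger interval that contains $I$ and a neighborhood of $t$. By Lemma C.1, every neighborhood of $s=t$ already contributes $1-o(1)$. So the integral over $I$ is $o(1)$. Since $\Lambda([0,T])<\infty$, dominated convergence proves (10). ∎

### C.3 Proof of Theorem 3.2

**Part 1.** Take $I<J$ from Lemma A.2. By Theorem 3.1 and (10), for all large $n$ there are $s_1\in I$ and $s_2\in J$ with
$$n\mathcal L_\Lambda(\boldsymbol\mu(s_2))<V_n(s_1).$$
Let $\Omega$ be the connected component of $\boldsymbol\mu(s_2)$ in $\{n\mathcal L_\Lambda<V_n(s_1)\}$.

The loss is invariant under permutations of the components. So no point of this sublevel set has $\operatorname{dist}(\mu_j)=r_ne^{s_1}$ for any $j$. By connectedness, throughout $\Omega$,
$$\operatorname{dist}(\mu_1)>r_ne^{s_1},\qquad\operatorname{dist}(\mu_j)<r_ne^{s_1}\quad(j\ge2).$$
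By Lemma A.1, $\Omega$ is a trap. The first inequality rules out recovery.

**Part 2.** Let $I<J<I'$ be a valley. In the same way, choose $s_1\in I$, $s_2\in J$ and $s_3\in I'$ with
$$n\mathcal L_\Lambda(\boldsymbol\mu(s_2))<\ell:=\min\{V_n(s_1),V_n(s_3)\}.$$
Let $\Omega$ be the connected component of $\boldsymbol\mu(s_2)$ in $\{n\mathcal L_\Lambda<\ell\}$. It satisfies the inequalities of Part 1, and also $\operatorname{dist}(\mu_1)<r_ne^{s_3}$. So it is a bounded trap.

The loss equals $\ell/n$ on $\partial\Omega$. Its minimum over $\overline\Omega$ is therefore attained in $\Omega$, and it is a local minimum. Its value is positive because $\operatorname{dist}(\mu_1)>0$. ∎

### C.4 Proof of Theorem 3.4

Take the true mean to be $0$. By Grönwall's inequality, $\lambda>0$ on $[t_*-\delta,\infty)$. The signed measure $\nu=\lambda(0)\delta_0+\lambda'(t)\,dt$ satisfies $\int e^{-2t}d|\nu|<\infty$, so (2) applies.

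Fix a small $\beta\in(0,1/4)$ with $(1-\beta)e^{t_*}>1$. For small $\varepsilon>0$ and any $n\ge1/\varepsilon$, put
$$r=\sqrt{2\log(1/\varepsilon)},\qquad a=(1-\beta)e^{t_*}r,\qquad b=(1+\beta)e^{t_*}r,\qquad k=\lceil\varepsilon n\rceil,$$
$$\mathcal B=[a,b]^k\times[-b,-a]^k\times[-b,b]^{n-2k}.$$
Constants $c,C$ depend only on $\lambda$ and $\beta$. Call a quantity *negligible* if it is $O(e^{-cr^2})$ as $\varepsilon\to0$, uniformly in $n$.

Let $\boldsymbol\mu$ be any minimizer of $\mathcal L_\Lambda$ on $\mathcal B$. We show that it is an interior point.

**Step 1: consequences of small loss.** Compare $\boldsymbol\mu$ with the point that has $k$ means at each of $\pm a$ and the rest at $0$. By (2) and $K\le U/(2n)$,
$$\mathcal L_\Lambda(\boldsymbol\mu)\le Cr^2\varepsilon.\tag{13}$$
We have $f_t(0)\le1$ and $|v_t|\le e^{-t}b$, and $v_t=(\log f_t)'$ is nondecreasing. So $|v_t|\ge|v_t(x)|$ on one of the two half-lines with endpoint $x$. With $\xi\sim\mathcal N(0,1)$, this gives
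$$v_t(x)^2\,\Pr(\xi>|x|)\le\mathcal L_t.\tag{14}$$
Together, (13) and (14) imply the following.

> (∗) Fix $\kappa>0$ and an interval of positive length in $[t_*-\delta,\infty)$. For some $t$ in this interval, $\log f_t(x)-\log f_t(0)$ is negligible on $|x|\le(1-\kappa)r$.

Apply (∗) on $[t_*+1,t_*+2]$ with $\kappa=1/4$. At the resulting time, all means $e^{-t}\mu_j$ lie in $[-r/2,r/2]$. The density $f_t\phi$ therefore has mass $1-o(1)$ on $|x|\le3r/4$, which forces $f_t(0)\ge1-o(1)$.

Since $f_t(0)=\frac1n\sum_j\exp(-e^{-2t}\mu_j^2/2)$, at least half of the $\mu_j$ satisfy $|\mu_j|\le C$. Hence
$$f_t(x)\ge ce^{-C|x|}\qquad\text{for all }t\ge0,\ x\in\mathbb R.\tag{15}$$

**Step 2: the derivative at an endpoint.** Suppose $\mu_i=s\in\{a,b\}$. Put $y=y(t)=e^{-t}s$ and $X=y+\xi$. By (1), (2) and a change of measure,
$$ns\,\partial_{\mu_i}\mathcal L_\Lambda=\int F_t\,\nu(dt),\qquad F_t=y\,\mathbb E\frac{v_t(X)}{f_t(X)} .$$
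Define a window $W=[t_-,t_+]$ by
$$e^{-2t_-}\big(s^2-(b-a)^2\big)=(1+\beta^2)r^2,\qquad e^{-t_+}s=(1-\beta^2)r .$$
It does not depend on $\varepsilon$ or $n$. Its endpoints are $t_*-\beta+O(\beta^2)$ if $s=a$, and $t_*+\beta+O(\beta^2)$ if $s=b$. For small $\beta$, we thus have $\lambda'\le-c$ on $W$ in the first case and $\lambda'\ge c$ on $W$ in the second.

*Times $t\le t_-$.* Keeping only the $k$ components in $[a,b]$ gives
$$\log f_t(X)\ge-\frac{r^2}2+\frac{e^{-2t}}2\big(s^2-(b-a)^2\big)-b|\xi|\ge\frac{\beta^2r^2}2-b|\xi|.\tag{16}$$
Use (16) when $|\xi|\le\beta^2r^2/(4b)$, a threshold of order $r$, and use (15) otherwise. This shows that $F_t$ is negligible, uniformly on $[0,t_-]$.

*Times $t\ge t_+$.* On $|x|\le r$, the density of $X$ relative to $\mathcal N(0,1)$ is at most $e^{yr-y^2/2}\le\varepsilon^{-1}e^{-\beta^4r^2/2}$. Hence
$$\mathbb E\big[|v_t(X)|\,1_{|X|\le r}\big]\le e^{-cr^2}\sqrt{\mathcal L_t/\varepsilon}.$$
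On $|X|>r$ we have $|\xi|>\beta^2r$. Using (15) and $|v_t|\le e^{-t}b$, we get
$$|F_t|\le Ce^{-cr^2}\big(e^{-t}\sqrt{\mathcal L_t/\varepsilon}+e^{-2t}\big)\le Ce^{-cr^2}\big(\mathcal L_t/\varepsilon+e^{-2t}\big).$$
By $|\lambda'|\le C_0\lambda$ and (13), these times contribute a negligible amount.

*Times $t\in W$.* Write $F_t=F_t^+-F_t^-$, according to the positive and negative parts of $v_t$. By monotonicity and (14) at $x=0$, the negative part of $v_t$ is at most $\sqrt{2\mathcal L_t}$ on $[0,\infty)$. The event $X<0$ requires $|\xi|>(1-\beta^2)r$. By (13) and (15), $\int_WF_t^-\,dt$ is negligible.

For the positive part, let $g(t)=\log f_t(y(t))$. By (16), $g(t_-)\ge\beta^2r^2/2$. By (∗), applied just before $t_+$ with $\kappa=\beta^2/2$, we have $g\le1$ somewhere in $W$. Since $|g'|\le Cr^2$, the set of $t\in W$ with $1\le g(t)\le2$ has measure at least $c/r^2$.

At such a time, convexity of $\log f_t$ and $f_t(0)\le1$ give $y\,v_t(y)\ge1$. On $[y,y+1]$ we then have $y\,v_t\ge1$ and $f_t\le e^{2+b}$. Therefore
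$$\int_WF_t^+\,dt\ge c\,r^{-2}e^{-b}.$$
As $b=O(r)$, this dominates all the negligible terms once $\varepsilon$ is small. Fix such an $\varepsilon$.

It follows that $\partial_{\mu_i}\mathcal L_\Lambda<0$ if $\mu_i=a$, and $\partial_{\mu_i}\mathcal L_\Lambda>0$ if $\mu_i=b$. Reflection gives the corresponding signs at $-a$ and $-b$. If any coordinate of $\boldsymbol\mu$ were at an endpoint of its interval, moving it inside would lower the loss. So every minimizer is interior.

**Step 3: conclusion.** The point $\boldsymbol\mu$ is a local minimum. Its connected component in $\{\mathcal L_\Lambda<\min_{\partial\mathcal B}\mathcal L_\Lambda\}$ lies in $\mathcal B$, and it is a trap by Lemma A.1.

At every point of $\mathcal B$, the student gives $\{|x|\ge a\}$ probability at least $\varepsilon$. The ground truth gives it probability at most $2e^{-a^2/2}$, which is at most $\varepsilon/2$ for small $\varepsilon$. So the total variation distance is at least $\varepsilon/2$.

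Finally, on $\mathcal B$, Lemma B.1 gives $\mathcal L_t\ge(2\varepsilon a^2e^{-2t})^2/30$ for all $t\ge\log b$. Integrating against $\lambda$ bounds the loss below by a positive constant that does not depend on $n$. ∎
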